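\documentclass[conference,twocolumn,10pt]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfm}{\mathsf{M}}
\newcommand{\sfw}{\mathsf{W}}

\title{Approximating Histogram Distributions\\ by ReLU Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small can a ReLU network be if it must turn one uniform random number into a sample from an $n\times n$ histogram, up to Wasserstein error $\epsilon$? Mukherjee, Tchamkerten and Yousefi showed that $O(n^{3/2}+ns)$ neurons suffice, where $s=\max\{1,\lceil\log_2(2\sqrt2/(n\epsilon))\rceil\}$. Their argument rests on a transport theorem for histograms and on a representation theorem for linear splines. We give a short proof that needs neither. It consists of one coupling and one explicit network, and it yields the stronger bound $4n+5s+3$. This bound has the optimal order whenever $\epsilon\leq 2^{-n}$.
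\end{abstract}

\section{Introduction}\label{sec:intro}

A generative network receives a simple random input, called the seed, and has to produce an output whose law is close to a given target. One would like to know how many neurons this takes, in particular when the seed has lower dimension than the target.

For uniform targets, Bailey and Telgarsky \cite{BT} answered this question using the sawtooth functions of \cite{Tel16}, whose graphs fill the square. Perekrestenko, M\"uller and B\"olcskei \cite{PMB} carried the method over to histograms with $n\times n$ tiles (see also \cite{PEB}). Their network reaches error $2\sqrt2/(n2^s)$ with $O(n^2+ns)$ neurons. The main theorem of Mukherjee, Tchamkerten and Yousefi \cite{MTY} lowers this to $O(n^{3/2}+ns)$. Its proof takes the transport map and error estimate from \cite[Theorem~4.4]{PMB}, implements the quantile functions in that map by the spline theorem of Daubechies \emph{et al.} \cite[Theorem~3.1]{DDFHP}, and joins the pieces through four further lemmas on combining networks. The later bounds of \cite{YLW,HPWL} cover arbitrary targets on a cube, but they are polynomial in $1/\epsilon$ and so do not contain this theorem.

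In this work, we prove the theorem of \cite{MTY} from the definitions. We cut the range of the seed into one interval per tile and attach to each interval a ramp rising from $0$ to $1$. The sum of the $n$ ramps belonging to the current column of tiles gives the vertical coordinate. Their \emph{alternating} sum gives the position of the seed within its interval, up to a reflection. The sawtooth is invariant under this reflection, so a single sawtooth supplies the horizontal position in all $n^2$ tiles. The network can then be listed layer by layer, and its size is $O(n+s)$.

The individual devices are known. Choosing a tile by inversion and reusing the leftover randomness is classical \cite{Dev}. Filling a square with a sawtooth is due to \cite{BT}, and a map that does so tile by tile is sketched in \cite[Section~5]{PMB}. Our first two layers have the layout used by Shen, Yang and Zhang \cite[Lemma~2.2]{SYZ}, in which each second-layer neuron is reused on many intervals separated by small gaps. They find the weights by an induction, whereas our ramps can be written down directly. A related grouping with clipped units and alternating signs appears in \cite{YSJ}, and gaps of small probability are used for generating distributions in \cite{YLW}. What we add is the way these devices are put together. No result from these papers is used in our proofs.

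Section~\ref{sec:prelims} contains the definitions, the theorem and a comparison with \cite{MTY,PMB}. The entire proof is in Section~\ref{sec:proof}. Section~\ref{sec:conv} adds a brief lower bound, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prelims}

The setting is that of \cite{MTY}. We write $\sigma(x)=\max\{0,x\}$ for the ReLU, applied to vectors coordinatewise, and $U$ for the uniform distribution on $[0,1]$. Logarithms are to base $2$.

\begin{definition}\label{def:nn}
The class $\cN(N,L)$ of ReLU networks with size $N$ and depth $L$ consists of the maps
$$
\phi=\sfm_L\circ\sigma\circ\sfm_{L-1}\circ\cdots\circ\sigma\circ\sfm_1,
$$
where each $\sfm_k:\real^{m_{k-1}}\to\real^{m_k}$ is affine, $m_0=1$, $m_L=2$, and $m_1+\cdots+m_L=N$.
\end{definition}

\begin{definition}\label{def:hist}
A distribution on $[0,1]^2$ belongs to the class $\cE[0,1]_n^2$ of $n$-tiled histograms if, for all $0\leq i,j<n$, it spreads a mass $p_{ij}>0$ uniformly over the tile $[\frac in,\frac{i+1}n]\times[\frac jn,\frac{j+1}n]$.
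\end{definition}

\begin{definition}\label{def:achiev}
The Wasserstein distance $\sfw(P,Q)$ is the infimum of $\mathbb{E}\|Y-Y'\|$ over all random pairs with $Y\sim P$ and $Y'\sim Q$, where $\|\cdot\|$ is the Euclidean norm. Let $\phi\#U$ be the law of $\phi(X)$ for $X\sim U$. Then $N^*(n,\epsilon)$ is the least $N$ such that every $P\in\cE[0,1]_n^2$ satisfies $\sfw(P,\phi\#U)\leq\epsilon$ for some network $\phi$ of size $N$.
\end{definition}

We can now state the result.

\begin{theorem}\label{th:main}
Let $n\geq1$, $\epsilon>0$, and
$$
s=\max\biggl\{1,\biggl\lceil\log\frac{2\sqrt2}{n\epsilon}\biggr\rceil\biggr\}.
$$
For each $P\in\cE[0,1]_n^2$, some $\phi\in\cN(4n+5s+3,\,s+3)$ satisfies $\sfw(P,\phi\#U)\leq\epsilon$. Hence
$$
N^*(n,\epsilon)\leq 4n+5s+3.
$$
\end{theorem}

Since $4n+5s+3\leq 7n^{3/2}+5ns$, this contains the bound $N^*(n,\epsilon)\leq O(n^{3/2})+s\,O(n)$ of \cite[Theorem~1]{MTY} for all $n$ and $\epsilon$. Table~\ref{tab:comp} compares the constructions in the four regimes considered there.

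\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc|cc|cc}
 & \multicolumn{2}{c|}{Theorem~\ref{th:main}} & \multicolumn{2}{c|}{Network of \cite{MTY}} & \multicolumn{2}{c}{Network of \cite{PMB}}\\
Regime & Size & Depth & Size & Depth & Size & Depth\\
\hline\hline
$n$ fixed, $\epsilon\to0$ & $\log\frac1\epsilon$ & $\log\frac1\epsilon$ & $\log\frac1\epsilon$ & $\log\frac1\epsilon$ & $\log\frac1\epsilon$ & $\log\frac1\epsilon$\\
$n\to\infty$, $\epsilon$ fixed & $n$ & $1$ & $n^{3/2}$ & $n$ & $n^2$ & $1$\\
$n\to\infty$, $\epsilon=\Theta(n^{-\theta})$, $\theta>1$ & $n$ & $\log n$ & $n^{3/2}$ & $n\log n$ & $n^2$ & $\log n$\\
$n\to\infty$, $\epsilon=\Theta(2^{-n})$ & $n$ & $n$ & $n^2$ & $n^2$ & $n^2$ & $n$
\end{tabular}
\caption{Orders of growth of size and depth. The last four columns are taken from \cite[Table~I]{MTY}.}
\label{tab:comp}
\end{table*}

\section{The Achievability Part: Proof of Theorem~\ref{th:main}}\label{sec:proof}

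Fix $P\in\cE[0,1]_n^2$ and let the seed $X$ be uniform on $[0,1)$. We define a function $\psi$ for which $\psi(X)$ is always close to an exact sample from $P$. We then give a network that agrees with $\psi$ outside a set of small probability.

\subsection{Constructing a sampling function $\psi$}\label{sec:psi}

Partition $[0,1)$ into intervals $A_{ij}=[a_{ij},a_{ij}+p_{ij})$, placed from left to right in lexicographic order of $(i,j)$, and put
$$
\ell_{ij}(x)=(x-a_{ij})/p_{ij},\qquad x\in\real.
$$
Define $I,J$ by $X\in A_{IJ}$, and let $V=\ell_{IJ}(X)$. Then $(I,J)=(i,j)$ with probability $p_{ij}$, while $V$ is uniform on $[0,1)$ and independent of $(I,J)$.

The tent function
\begin{equation}\label{eq:g}
g(x)=2\sigma(x)-4\sigma(x-\tfrac12)+2\sigma(x-1)
\end{equation}
equals $2\min\{x,1-x\}$ on $[0,1]$ and vanishes elsewhere. Let $g_0(x)=x$ and $g_k=g\circ g_{k-1}$. As $s\geq 1$, the sawtooth $g_s$ takes values in $[0,1]$ and satisfies $g_s(1-x)=g_s(x)$. By induction on $s$, it maps each interval $[k2^{-s},(k+1)2^{-s}]$, $0\leq k<2^s$, affinely onto $[0,1]$. Set
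\begin{equation}\label{eq:psi}
\psi(X)=\tfrac1n\bigl(I+g_s(V),\;J+V\bigr).
\end{equation}

\begin{lemma}[Coupling Lemma]\label{lem:coupling}
There is a random point $Y\sim P$, defined jointly with $X$, such that $\|Y-\psi(X)\|\leq\frac1{n2^s}$.
\end{lemma}

\begin{IEEEproof}
Let $K=\lfloor2^sV\rfloor$, and draw $Z\sim U$ independently of $X$. Given $(I,J,K)$, the variable $V$ is uniform on $[K2^{-s},(K+1)2^{-s})$, so $g_s(V)$ is uniform on $[0,1]$. Hence $(I,J)$, $K$, $g_s(V)$ and $Z$ are mutually independent. With $V'=2^{-s}(K+Z)$, the pair $(g_s(V),V')$ is therefore uniform on $[0,1]^2$ and independent of $(I,J)$. It follows that
$$
Y=\tfrac1n\bigl(I+g_s(V),\;J+V'\bigr)
$$
has law $P$. The bound holds because $|V-V'|\leq2^{-s}$.
\end{IEEEproof}

\subsection{Constructing the network}\label{sec:net}

\begin{lemma}[Network Lemma]\label{lem:net}
For every $0<\delta<1$ there is a network $\phi\in\cN(4n+5s+3,\,s+3)$ with values in $[0,1]^2$ such that $\Pr[\phi(X)\neq\psi(X)]\leq\delta$.
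\end{lemma}

\begin{IEEEproof}
For $0\leq i<n$, let $B_i$ be the closed interval forming the leftmost fraction $1-\delta$ of the interval $\bigcup_jA_{ij}$. The $B_i$ are disjoint and have total length $1-\delta$. Call their endpoints $t_1<\cdots<t_{2n}$.

\emph{Layer $1$} consists of the $2n$ neurons $\sigma(x-t_k)$. Prescribe any values at the points $t_k$, interpolate linearly, and extend by constants outside $[t_1,t_{2n}]$. The resulting function $f$ is an affine function of this layer, since
$$
f(x)=f(t_1)+\sum_{k=1}^{2n}c_k\,\sigma(x-t_k),
$$
where $c_k$ is the change of slope at $t_k$. In this way we obtain functions $r,f_0,\ldots,f_{n-1}$ with
$$
r=i\quad\text{and}\quad f_j=\ell_{ij}\quad\text{on }B_i,\qquad 0\leq i,j<n,
$$
and with $0\leq r\leq n-1$ everywhere.

\emph{Layer $2$} consists of the $2n+1$ neurons $\sigma(r)=r$, $\sigma(f_j)$ and $\sigma(f_j-1)$. The ramp $h_j=\sigma(f_j)-\sigma(f_j-1)$ is $f_j$ clipped to $[0,1]$. The sums
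$$
u=\sum_{j=0}^{n-1}h_j,\qquad v=\sum_{j=0}^{n-1}(-1)^jh_j
$$
are affine functions of this layer, and $0\leq u\leq n$.

\emph{Layer $k+2$}, for $1\leq k\leq s$, consists of the five neurons
$$
\sigma(r)=r,\quad\sigma(u)=u,\quad\sigma(y),\quad\sigma(y-\tfrac12),\quad\sigma(y-1),
$$
where $y=g_{k-1}(v)$. By \eqref{eq:g}, $g_k(v)$ is an affine function of this layer, and is thus available to the next one.

\emph{Layer $s+3$} outputs
$$
\phi=\tfrac1n\bigl(r+g_s(v),\;u\bigr)\in[0,1]^2.
$$
The size is $2n+(2n+1)+5s+2=4n+5s+3$.

Now suppose that $X\in\bigcup_iB_i$, which has probability $1-\delta$. Then $X\in B_I$, so $r(X)=I$ and $f_j(X)=\ell_{Ij}(X)$. The point $X$ lies to the right of $A_{Ij}$ for $j<J$ and to its left for $j>J$. Hence
$$
\bigl(h_0(X),\ldots,h_{n-1}(X)\bigr)=(\underbrace{1,\ldots,1}_{J},V,0,\ldots,0).
$$
Thus $u(X)=J+V$, while $v(X)$ equals $V$ for even $J$ and $1-V$ for odd $J$. In both cases $g_s(v(X))=g_s(V)$, and so $\phi(X)=\psi(X)$.
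\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Take $Y$ from Lemma~\ref{lem:coupling}, and $\phi$ from Lemma~\ref{lem:net} with $\delta=\frac1{n2^s}$. Both $Y$ and $\phi(X)$ lie in the unit square, whose diameter is $\sqrt2$. Splitting according to whether $\phi(X)=\psi(X)$ gives
\begin{align*}
\sfw(P,\phi\#U)&\leq\mathbb{E}\|Y-\phi(X)\|\\
&\leq\frac1{n2^s}+\sqrt2\,\delta\leq\frac{2\sqrt2}{n2^s}\leq\epsilon,
\end{align*}
where the last step is the choice of $s$.
\end{IEEEproof}

\section{The Converse Part: Optimality for Small Errors}\label{sec:conv}

This section plays no part in the proof above. It shows that the term $s$ cannot be avoided, by a simple form of the line-counting argument of \cite{BT}, which is also the basis of \cite[Section~IV]{MTY}.

\begin{theorem}\label{th:conv}
For all $n\geq1$ and $\epsilon>0$,
$$
N^*(n,\epsilon)\geq\log\tfrac1\epsilon-\tfrac12.
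$$
\end{theorem}

\begin{IEEEproof}
Let $P$ be uniform on $[0,1]^2$, so that $P\in\cE[0,1]_n^2$, and let $\phi$ have size $N$. Once we fix which of its $N-2$ hidden neurons are active, $\phi$ agrees with an affine map $\real\to\real^2$. Its image is therefore covered by $\zeta=2^{N-2}$ lines. The points of the square within distance $t$ of a line have area at most $2\sqrt2\,t$. Hence, for any coupling of $Y\sim P$ and $Y'\sim\phi\#U$,
$$
\Pr\bigl[\|Y-Y'\|>t\bigr]\geq1-2\sqrt2\,\zeta t.
$$
Integrating over $0\leq t\leq(2\sqrt2\,\zeta)^{-1}$ yields $\sfw(P,\phi\#U)\geq(4\sqrt2\,\zeta)^{-1}=2^{-N-1/2}$, and the claim follows.
\end{IEEEproof}

If $\epsilon\leq2^{-n}$, then $n\leq\log\frac1\epsilon$ and $s\leq\log\frac1\epsilon+\frac52$. In this range the two theorems give
$$
\log\tfrac1\epsilon-\tfrac12\leq N^*(n,\epsilon)\leq9\log\tfrac1\epsilon+16.
$$
In particular, $N^*(n,2^{-n})=\Theta(n)$. This is consistent with \cite[Table~II]{MTY}, where the size $\Theta(n^2)$ is called optimal only among networks of depth $\Theta(n^2)$.

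\section{Concluding remarks}\label{sec:conc}

A coupling and an explicit network suffice to prove the upper bound of \cite{MTY}, and they improve it from $O(n^{3/2}+ns)$ to $4n+5s+3$. As in \cite{MTY}, the weights are unrestricted, and those of our second layer become large as the gaps between the intervals $B_i$ shrink. We do not claim optimality in every regime. For coarse errors, \cite[Theorem~2.1]{YLW} gives size $O(1/\epsilon)$ for $\epsilon\leq1$ regardless of $n$, which is better when $n\epsilon$ is large. The bounds proved here leave open the order of $N^*(n,\epsilon)$ for $\epsilon$ between $2^{-n}$ and $1/n$.

\begin{thebibliography}{99}

\bibitem{BT}
B.~Bailey and M.~Telgarsky, ``Size-noise tradeoffs in generative networks,'' in \emph{Proc. NeurIPS}, 2018, arXiv:1810.11158.

\bibitem{Tel16}
M.~Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proc. COLT}, 2016.

\bibitem{PMB}
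D.~Perekrestenko, S.~M\"uller, and H.~B\"olcskei, ``Constructive universal high-dimensional distribution generation through deep ReLU networks,'' in \emph{Proc. ICML}, 2020, arXiv:2006.16664.

\bibitem{PEB}
D.~Perekrestenko, L.~Eberhard, and H.~B\"olcskei, ``High-dimensional distribution generation through deep neural networks,'' \emph{Partial Differential Equations and Applications}, vol.~2, art.~64, 2021, arXiv:2107.12466.

\bibitem{MTY}
M.~Mukherjee, A.~Tchamkerten, and M.~Yousefi, ``Approximating probability distributions by ReLU networks,'' in \emph{Proc. IEEE Information Theory Workshop}, 2021, arXiv:2101.09973.

\bibitem{DDFHP}
I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova, ``Nonlinear approximation and (deep) ReLU networks,'' \emph{Constructive Approximation}, vol.~55, 2022, arXiv:1905.02199.

\bibitem{YLW}
Y.~Yang, Z.~Li, and Y.~Wang, ``On the capacity of deep generative networks for approximating distributions,'' \emph{Neural Networks}, vol.~145, 2022, arXiv:2101.12353.

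\bibitem{HPWL}
L.~Huang, L.~Pang, T.~Wang, and J.~Lin, ``Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences,'' 2026, arXiv:2612.36284.

\bibitem{Dev}
L.~Devroye, \emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem{SYZ}
Z.~Shen, H.~Yang, and S.~Zhang, ``Nonlinear approximation via compositions,'' \emph{Neural Networks}, vol.~119, pp.~74--84, 2019, arXiv:1902.10170.

\bibitem{YSJ}
C.~Yun, S.~Sra, and A.~Jadbabaie, ``Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity,'' in \emph{Proc. NeurIPS}, 2019, arXiv:1810.07770.

\end{thebibliography}

\end{document}
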